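# Sharp Generalization Bounds for Self-Distillation before Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation on unlabeled target data can regularize a pre-trained model before it is fine-tuned. For a linear model on fixed features, Lee et al. (2023) bound the resulting generalization gap at order $\zeta(t)\sqrt{p/n}$, where $p$ is the output dimension and $\zeta$ decreases with the number $t$ of rounds. However, a decreasing upper bound does not show that the gap itself decreases. We prove a high-probability fast-rate bound that has no dependence on dimension, allows arbitrary bounded label noise, and holds for every teacher, including teachers trained on the same sample. For fixed fine-tuning time, we also prove a matching lower bound. In particular, without label noise the worst-case gap is $\Theta(\ln n/n)$ before self-distillation and $\Theta(1/n)$ after one round. The test loss has the same orders, and no learning rule improves on $1/n$. The proof rests on a weighted estimate for gradient flow in the Hoeffding decomposition.

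## 1 Introduction

A pre-trained model is often adapted by further pre-training on the inputs of the target task, followed by fine-tuning on its labels. Lee et al. (2023) observed that the first stage can overfit, and inserted self-distillation between the two stages. Their Theorem 1 concerns a linear model on fixed features. It states that, with probability at least $1-\delta$,

$$
L(W_{t,T})\le \hat L(W_{t,T})+\zeta(t)\sqrt{\frac{4c^2R^2p}{n}}+M\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{1}
$$

Here $L$ and $\hat L$ are the test and training losses, and $W_{t,T}$ is the weight after $t$ rounds of self-distillation and fine-tuning time $T$. The constants $R$ and $M$ bound the features and the loss, $c$ depends on $M$, and $\zeta$ is strictly decreasing.

However, (1) has a slow rate, grows with $p$, and has no accompanying lower bound. Standard refinements do not give the correct order either. Stability arguments do not cover an arbitrary teacher that has seen the training inputs. Uniform convergence over a norm ball does cover such a teacher, but it must lose a factor $\ln n$. As we show, this factor is exactly what the first round of self-distillation removes.

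We therefore split the fine-tuned weight into a part learned from the labels and a part inherited from the teacher, and use uniform convergence only for the second. We make three contributions:

- We prove a fast-rate bound with explicit constants, simultaneously for all teachers and all $t$. The factor $\ln n$ is confined to the teacher's term, which is of order $n^{-2t-1}\ln n$ (Theorem 1).
- We prove a matching lower bound for fixed $T$. Hence self-distillation improves the order of the worst-case gap itself (Theorem 2 and Corollary 3).
- Theorem 1 assumes bounded features. Under the weaker moment condition used for (1), we still remove $p$ and make $\zeta(t)$ explicit (Proposition 4).

## 2 Related Work

**Self-Distillation.** Mobahi et al. (2020) showed that repeated ridge distillation acts as a spectral filter. Lee et al. (2023), the closest work to ours, combined this filter with gradient flow, and Lemma 1(i) restates their computation. Das & Sanghavi (2023), Pareek et al. (2024), Dang et al. (2026) and Lecoiu et al. (2026) quantify the gains from tuned self-distillation in linear regression. Wu et al. (2026) analyze repeated self-training. These risk analyses start from a specified supervised estimator, whereas our teacher is arbitrary and the student is fine-tuned afterwards.

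**Uniform Convergence.** Srebro et al. (2010) obtain fast rates for smooth losses, and Reeve & Kabán (2020) treat multiple outputs, both with polylogarithmic factors. For least squares, matrix concentration with intrinsic dimension (Tropp, 2015) leaves one logarithm. Lemma 4 is a bound of this known type. Our lower bound shows that this logarithm cannot be removed from any bound that uses only the norm and the training loss.

**Algorithmic Stability.** Fast rates without logarithms are known in expectation for gradient methods (Lei & Ying, 2020; Nikolakakis et al., 2022) and ridge regression (Mourtada & Rosasco, 2022). The latter authors point out that such arguments generally do not give deviation bounds. Nguyen-Cung & Nguyen (2026) removed the logarithm from high-probability bounds for uniformly stable algorithms. In our setting, however, one example can change the loss by a constant, so uniform stability gives no rate. To our knowledge, Theorem 1 is the first bound of order $\ln(1/\delta)/n$ for this procedure.

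## 3 Method

### 3.1 Preliminaries

**Problem Statement.** We use the model of Lee et al. (2023). The examples $(x_i,y_i)_{i=1}^n$ are i.i.d., with $y_i\in\mathbb R^p$ and features $\varphi_i=\varphi(x_i)\in\mathbb R^d$. For $W\in\mathbb R^{p\times d}$, let

$$
\ell(W,x,y)=\|W\varphi(x)-y\|^2,\qquad L(W)=\mathbb E\,\ell(W,x,y),\qquad \hat L(W)=\frac1n\sum_i\ell(W,x_i,y_i).
$$

Unmarked norms are Euclidean or Frobenius. We write $\Phi=[\varphi_1,\dots,\varphi_n]$, $S=\Phi\Phi^\top$, $\hat\Sigma=S/n$ and $\Sigma=\mathbb E\hat\Sigma$.

**Self-Distillation and Fine-tuning.** The teacher $W_{0,0}$ may depend on the sample. For $\lambda>0$, round $t\ge1$ returns

$$
W_{t,0}=\arg\min_W\ \frac1n\sum_i\|(W-W_{t-1,0})\varphi_i\|^2+\lambda\|W\|^2 .
$$

Fine-tuning starts at $W_{t,0}$ and runs the flow $\frac{d}{d\tau}W_{t,\tau}=-\sum_i(W_{t,\tau}\varphi_i-y_i)\varphi_i^\top$ until time $T$.

### 3.2 The Teacher's Contribution

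Let $V_\tau$ be the same flow started at zero, and define

$$
g_t(\mu)=\Big(\frac{\mu}{\mu+\lambda}\Big)^te^{-nT\mu},\qquad \kappa_t=\sup_{\mu\ge0}g_t(\mu),
$$

with $0^0=1$. Lemma 1 shows that $W_{t,T}=V_T+W_{0,0}\,g_t(\hat\Sigma)$. It also shows that $\kappa_t$ decreases strictly from $\kappa_0=1$ to zero, and that for $t\geq 1$

$$
\Big(\frac{t}{e(t+\lambda nT)}\Big)^t\le\kappa_t\le\Big(\frac{t}{e\lambda nT}\Big)^t. \tag{2}
$$

## 4 Theoretical Analysis

We first give the upper bound and then show that it is attained. Assume $\|\varphi(x)\|\le R$ almost surely. Fix any nonrandom reference weight $W_*$ with $\ell(W_*,x,y)\le M$ almost surely. For bounded labels, $W_*=0$ is always allowed. We need no loss bound at other weights, no rank condition, and no well-specified model. Put

$$
D^2=\|W_*\|^2+\frac M{R^2}+nT\max\{L(W_*),\hat L(W_*)\},\qquad
\hat D^2=\|V_T-W_*\|^2+\frac M{R^2}.
$$

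Lemma 1 gives $\hat D\le D$.

**Theorem 1.** *Fix $T>0$ and $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all teachers $W_{0,0}$, all $\lambda>0$ and all $t\in\mathbb N_0$,*

$$
(1-\gamma)L(W_{t,T})\le\hat L(W_{t,T})+\frac{8R^2}{\gamma n}\Big[Z+\kappa_t^2\|W_{0,0}\|^2\ln\frac{en}\delta\Big],
$$

*where*

$$
Z=\min\Big\{96D^2\Big(R^2T+\ln\frac e\delta\Big),\ \hat D^2\ln\frac{en}\delta\Big\}.
$$

All proofs are in Appendix A. For every nonzero teacher the bracket is strictly decreasing in $t$, at the speed given by (2). The second entry of $Z$ uses the realized norm and is useful when $D$ is pessimistic. The first entry has no factor $\ln n$ and is the main new estimate.

To state the converse, fix $A,B,M\ge0$. Consider all distributions, in all dimensions, that satisfy our assumptions with $\|W_*\|\le A$. Consider also all teachers of norm at most $B$ computed from the unlabeled training inputs. Let $\Gamma_t$ be the smallest number such that, in all these problems,

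$$
\mathbb P\big(L(W_{t,T})-\hat L(W_{t,T})>\Gamma_t\big)\le\delta .
$$

Thus $\Gamma_t$ is the best possible generalization bound for the class. Write $\bar D^2=A^2+nTM$.

**Theorem 2.** *There are universal constants $c_1,c_2,n_0>0$ with the following property. Let $n\ge n_0$, $R^2T\ge1$ and $e^{-n/10}\le\delta\le1/4$. Suppose that $t\le R^2T\ln(n/\delta)$ or $B^2\le n\bar D^2$. Then*

$$
c_1\Psi_t\le\Gamma_t\le c_2\Big(\Psi_t+\frac{R^2\bar D^2}{n}\min\{R^2T,\ln n\}\Big),
\qquad
\Psi_t=\frac{R^2}n\Big[\bar D^2\ln\frac1\delta+\kappa_t^2B^2\ln\frac n\delta\Big].
$$

*The same bounds hold with the test loss in place of the gap.*

Lee et al. fix the time $T>1$. For fixed $R^2T\ge1$, Theorem 2 gives $\Gamma_t\asymp\Psi_t$ jointly in all other parameters in its range. The constants are universal whenever $\ln(1/\delta)\ge\min\{R^2T,\ln n\}$. We do not determine the exact dependence on a growing $T$ outside that range.

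The theorem also shows that the noise term $nTM$ is unavoidable in the worst case. Taking $A=M=0$ isolates the teacher and shows that the order $n^{-2t-1}\ln n$ is exact for each fixed $t$.

**Corollary 3.** *Let $M=0$, and fix positive $A,B,R,T,\lambda,\delta$ with $R^2T\ge1$ and $\delta\le1/4$. As $n\to\infty$,*

$$
\Gamma_0=\Theta\Big(\frac{\ln n}n\Big),\qquad \Gamma_t=\Theta\Big(\frac1n\Big)\quad\text{uniformly in }t\ge1 .
$$

*The same holds for the test loss. No learning rule guarantees test loss $o(1/n)$ with probability $1-\delta$ on this class.*

This is consistent with the experiments of Lee et al., in which the first round gave most of the improvement. It is a statement about the worst teacher. An individual teacher can be harmed by distillation, as the example $W_{0,0}=W_*$ shows.

Finally, we return to the hypotheses behind (1). Lee et al. state a first-moment bound on the features, but their proof uses the second moment, which we assume here.

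**Proposition 4.** *Assume only $\mathbb E\|\varphi(x)\|^2\le R^2$, and evaluate $L$ and $\hat L$ with the loss $\min\{\ell,M\}$. If $\|V_T\|\le A$ and $\|W_{0,0}\|\le B$ with probability at least $1-\delta/2$, then (1) holds with $\zeta(t)=A+\kappa_tB$ and with $4c^2p$ replaced by $8\pi M$.*

The truncation has no effect under their assumption $\ell\le M$. We do not use their estimate of $\|W_{t,T}\|^2$, which omits a cross term. For $n=p=1$, $t=0$, $\varphi_1=e_1$, $y_1=1$ and teacher $e_1^\top$, it would give $1\le(1-e^{-T})^2+e^{-2T}$. A factor $2$ repairs that step.

## 5 Conclusion

For fixed fine-tuning time, we determined the worst-case generalization gap of self-distillation followed by fine-tuning, up to constants. A teacher that has seen the inputs can place its weight in a direction that the sample underrepresents, and this costs a factor $\ln n$. Self-distillation multiplies that cost by $\kappa_t^2$, so one round restores the optimal noiseless rate. Like (1), these results concern fixed features and the squared loss.

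## Appendix A: Proofs

Write $\xi=y-W_*\varphi(x)$, $\Xi=[\xi_1,\dots,\xi_n]$ and $\Delta_\tau=V_\tau-W_*$. We begin with the deterministic facts used throughout.

**Lemma 1.**

1. *$W_{t,T}=V_T+W_{0,0}g_t(\hat\Sigma)$.*
2. *$\kappa_t$ decreases strictly to zero and satisfies (2).*
3. *$\|\Delta_T\|^2+nT\hat L(V_T)\le\|W_*\|^2+nT\hat L(W_*)$.*

*Proof.* (i) The normal equations give $W_{t,0}=W_{t-1,0}\hat\Sigma(\hat\Sigma+\lambda I)^{-1}$. The difference $U=W_{t,\tau}-V_\tau$ solves $\dot U=-US$.

(ii) The maximum of $g_{t+1}$ is attained at some $\mu>0$, where $g_{t+1}(\mu)<g_t(\mu)$. For every $\mu_0>0$ we have $\kappa_t\le\max\{(\mu_0/(\mu_0+\lambda))^t,e^{-nT\mu_0}\}$, so $\kappa_t\to0$. For the lower bound in (2), take $\mu=t/(nT)$. For the upper bound, maximize $(\mu/\lambda)^te^{-nT\mu}$.

(iii) With $u_i=\Delta_\tau\varphi_i$,

$$
\tfrac d{d\tau}\|\Delta_\tau\|^2=-\sum_i\big(\|u_i\|^2+\|u_i-\xi_i\|^2-\|\xi_i\|^2\big)\le n\hat L(W_*)-n\hat L(V_\tau).
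$$

Integrate, using that $\hat L(V_\tau)$ is nonincreasing. ∎

In Sections A.1 and A.2 we take $R=1$. The general case follows by replacing $(\varphi,W,T,\lambda)$ with $(\varphi/R,RW,R^2T,\lambda/R^2)$, which preserves the losses and $\kappa_t$.

### A.1 Proof of Theorem 1

We express the gap as a random quadratic form. We then show that gradient flow has little weight on high degrees of the Hoeffding decomposition, and that such vectors nearly avoid the large eigenvalues of the form. Conjugation by exponential weights is the method of Combes & Thomas (1973) and Davies (1987). Varying the exponent along a flow is in the spirit of Gross (1975).

**The quadratic form.** On $\mathbb R^{p\times d}\oplus\mathbb R$, define

$$
J(U,\alpha)=U\varphi(x)-\alpha\,\xi/\sqrt M,
$$

where $\xi/\sqrt M=0$ if $M=0$. Then $\|J\|_{\rm op}^2\le2$. Let $J_i$ be this map at the $i$-th example, and put

$$
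\Omega=\mathbb E J^\top J,\qquad H=(1-\gamma)n\Omega-\sum_iJ_i^\top J_i. \tag{3}
$$

For every $W$, the vector $v=(W-W_*,\sqrt M)$ satisfies

$$
\langle v,Hv\rangle=n\big[(1-\gamma)L(W)-\hat L(W)\big]. \tag{4}
$$

Let $H_+$ be the positive part of $H$, and let $F_\tau=(\Delta_\tau,\sqrt M)$.

**The weights.** For vector-valued functions of the sample, write $\langle F,G\rangle_{\mathbb E}=\mathbb E\langle F,G\rangle$, with norm $\|\cdot\|_{\mathbb E}$. Let $\mathsf E_i$ integrate out the $i$-th example, and set $\mathsf Q_i=I-\mathsf E_i$ and $\mathsf N=\sum_i\mathsf Q_i$. The $\mathsf Q_i$ are commuting orthogonal projections. Therefore

$$
e^{\eta\mathsf N}=\prod_i(\mathsf E_i+e^\eta\mathsf Q_i),\qquad \langle G,\mathsf NG\rangle_{\mathbb E}=\sum_i\|\mathsf Q_iG\|_{\mathbb E}^2 .
$$

The operator $e^{\eta\mathsf N}$ fixes constants, and $\|e^{\eta\mathsf N}F\|_{\mathbb E}$ is nondecreasing in $\eta$. All operators below are bounded, which justifies the differentiations.

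Let a linear map $K_i$ and a vector $z_i$ be bounded functions of the $i$-th example alone. Put $G=e^{\eta\mathsf N}F$, $a_i=K_i\mathsf E_iG$ and $b_i=K_i\mathsf Q_iG$. Then

$$
\big\langle G,e^{\eta\mathsf N}K_i^\top(K_iF-z_i)\big\rangle_{\mathbb E}
=\big\langle a_i+e^\eta b_i,\ a_i+e^{-\eta}b_i-z_i\big\rangle_{\mathbb E}. \tag{5}
$$

To verify this, factor $e^{\eta\mathsf N}=e^{\eta\mathsf Q_i}e^{\eta(\mathsf N-\mathsf Q_i)}$ and move the first factor to the left of the inner product. The second factor commutes with $K_i$ and $K_i^\top$, fixes $z_i$, and maps $F$ to $e^{-\eta\mathsf Q_i}G$.

**Lemma 2.** *If $0\le\tanh\eta\le1/(2+2\tau)$, then $\|e^{\eta\mathsf N}F_\tau\|_{\mathbb E}^2\le\|W_*\|^2+M+n\tau L(W_*)$.*

*Proof.* Define $\eta(\tau)$ by $\coth\eta(\tau)=2+2\tau$, so that $\eta'=-2\sinh^2\eta$. Let $G=e^{\eta(\tau)\mathsf N}\Delta_\tau$. Apply (5) with $K_iU=U\varphi_i$ and $z_i=\xi_i$, and write $u_i=a_i+e^\eta b_i$. This gives

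$$
\frac12\frac d{d\tau}\|G\|_{\mathbb E}^2
=\sum_i\Big[\eta'\|\mathsf Q_iG\|_{\mathbb E}^2-\langle u_i,\ u_i-2\sinh(\eta)\,b_i-\xi_i\rangle_{\mathbb E}\Big].
$$

We have $-\langle u,u-z\rangle\le\|z\|^2/4$ and $\|b_i\|_{\mathbb E}\le\|\mathsf Q_iG\|_{\mathbb E}$. So the $i$-th bracket is at most

$$
(\eta'+2\sinh^2\eta)\|\mathsf Q_iG\|_{\mathbb E}^2+\tfrac12\|\xi_i\|_{\mathbb E}^2=\tfrac12L(W_*).
$$

Integrate from $G(0)=-W_*$. The constant last coordinate of $F_\tau$ contributes $M$, and monotonicity covers smaller $\eta$. ∎

**Lemma 3.** *Let $H$ be defined by (3) for any i.i.d. maps with $\|J_i\|_{\rm op}^2\le2$, where $J_i$ depends on the $i$-th example. If $\eta_0\ge0$ and $\theta=\frac\gamma2\tanh\eta_0$, then every square-integrable $F$ satisfies*

$$
\|e^{\theta H}F\|_{\mathbb E}\le\|e^{\eta_0\mathsf N}F\|_{\mathbb E}.
$$

*In particular, $\mathbb Ee^{\gamma H}\preceq I$.*

*Proof.* For $0\le u\le\theta$, define $\eta(u)$ by $\tanh\eta(u)=2(\theta-u)/\gamma$, so that $\eta'=-2\cosh^2(\eta)/\gamma$. Let $G=e^{\eta(u)\mathsf N}e^{uH}F$, and use (5) with $K_i=J_i$ and $z_i=0$.

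The deterministic map $\Omega$ commutes with each $\mathsf E_i$, and $\mathsf E_iG$ is independent of $J_i$. Hence

$$
\langle G,\Omega G\rangle_{\mathbb E}=\|a_i\|_{\mathbb E}^2+\langle\mathsf Q_iG,\Omega\mathsf Q_iG\rangle_{\mathbb E}\le\|a_i\|_{\mathbb E}^2+2\|\mathsf Q_iG\|_{\mathbb E}^2 .
$$

It follows that

$$
\frac12\frac d{du}\|G\|_{\mathbb E}^2\le\sum_i\Big[(\eta'+2)\|\mathsf Q_iG\|_{\mathbb E}^2-\gamma\|a_i\|_{\mathbb E}^2-2\cosh(\eta)\langle a_i,b_i\rangle_{\mathbb E}-\|b_i\|_{\mathbb E}^2\Big].
$$

Completing the square in $a_i$ bounds the last three terms by

$$
\Big(\frac{\cosh^2\eta}\gamma-1\Big)\|b_i\|_{\mathbb E}^2\le\Big(\frac{2\cosh^2\eta}\gamma-2\Big)\|\mathsf Q_iG\|_{\mathbb E}^2 .
$$

The derivative is therefore nonpositive. Comparing $u=0$ with $u=\theta$ proves the first claim. For the second, take $F$ constant and let $\eta_0\to\infty$. ∎

**Lemma 4.** *With probability at least $1-\delta/2$, $\ \|H_+\|_{\rm op}\le4\gamma^{-1}\ln(en/\delta)$.*

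*Proof.* Let $H_0=(1-\gamma)n\Sigma-S$ and $v_0=(0,1)$. Apply Lemma 3 to $H_0$ and to $H$. Since $\operatorname{tr}\Sigma\le1$, Markov's inequality gives, with probability at least $1-\delta/2$,

$$
\operatorname{tr}(\Sigma e^{\gamma H_0})\le4/\delta,\qquad\langle v_0,e^{\gamma H}v_0\rangle\le4/\delta .
$$

If the top eigenvalue $\rho_0$ of $H_0$ is positive, its unit eigenvector $u$ satisfies $u^\top\Sigma u\ge\rho_0/n$. Thus $\rho_0e^{\gamma\rho_0}\le4n/\delta$. Since $\gamma^{-1}\ln(4n/\delta)>1$, we conclude that $\rho_0\le\gamma^{-1}\ln(4n/\delta)$.

Let $v=(U,\alpha)$ be a unit top eigenvector of $H$, with eigenvalue $\rho$. We may assume $\rho>\gamma^{-1}\ln(16n/\delta)$, since otherwise the claim holds. Then $\alpha^2e^{\gamma\rho}\le4/\delta$ gives $\alpha^2\le1/(4n)$. Evaluating the form at $(U,0)=v-\alpha v_0$ and using $\langle v_0,Hv_0\rangle\ge-n$, we obtain

$$
\gamma^{-1}\ln\frac{4n}\delta\ge\operatorname{tr}(UH_0U^\top)=(1-2\alpha^2)\rho+\alpha^2\langle v_0,Hv_0\rangle\ge\frac\rho2-\frac14 .
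$$

This implies the claim. ∎

**Lemma 5.** *Let $\Lambda=T+\ln(e/\delta)$. With probability at least $1-\delta/2$, $\ \langle F_T,H_+F_T\rangle\le384D^2\Lambda/\gamma$.*

*Proof.* We may assume $D>0$, since otherwise $F_T=0$. For $\theta,K>0$ and any vector with $\|v\|\le K$,

$$
\langle v,H_+v\rangle\le\frac{K^2}{2\theta}\ln\Big(1+\frac{\|e^{\theta H}v\|^2}{K^2}\Big). \tag{6}
$$

To see this, add an atom at zero to make the spectral measure of $v/K$ a probability measure. Then apply Jensen's inequality and $e^{2\theta z_+}\le1+e^{2\theta z}$.

*Step 1: reduction to short times.* We use the identity of Carne (1985). Let $C_j(z)=\sum_{l\le j}\beta_{jl}z^l$ be the Chebyshev polynomial defined by $C_j(\cos\omega)=\cos j\omega$. If $X$ is a sum of $m$ independent uniform signs, then $z^m=\mathbb E_XC_{|X|}(z)$, because $\cos^m\omega=\mathbb E\cos X\omega$.

We have $\sum_l\beta_{jl}=1$, and the recurrence $C_{j+1}=2zC_j-C_{j-1}$ gives $\sum_l|\beta_{jl}|\le3^j$. On $[-1,1]$ we have $|C_j|\le1$ and $|C_j'|\le j^2$.

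Take $m=\lceil T\rceil^2$, $h=T/m$ and $P=e^{-hS}$. For $0\le j\le m$, define

$$
F^{(j)}=\sum_{l\le j}\beta_{jl}F_{lh},\qquad r_j=j/\lceil T\rceil .
$$

Note that $jh\le\min\{r_j,T\}$ and $j^2h=r_j^2T$. With $S^\dagger$ the pseudoinverse, the flow is $\Delta_\tau=-W_*e^{-\tau S}+\Xi\Phi^\top S^\dagger(I-e^{-\tau S})$. Hence

$$
F^{(j)}=\Big(-W_*C_j(P)+\Xi\Phi^\top S^\dagger\big(I-C_j(P)\big),\ \sqrt M\Big),\qquad F_T=\mathbb E_XF^{(|X|)}. \tag{7}
$$

*Step 2: a bound for every sample.* For $\mu>0$ we have $0\le1-C_j(e^{-h\mu})\le\min\{2,j^2h\mu\}$. Therefore $\|\Phi^\top S^\dagger(I-C_j(P))\|_{\rm op}^2\le2j^2h$. Since $\|\Xi\|^2=n\hat L(W_*)$,

$$
\|F^{(j)}\|^2\le2\|W_*\|^2+4r_j^2nT\hat L(W_*)+M\le4(1+r_j)^2D^2 .
$$

*Step 3: an exponential bound.* Let $\theta_j=\gamma/(4+4r_j)$. The number $D_0^2=\|W_*\|^2+M+nTL(W_*)$ is nonrandom and at most $D^2$. Lemmas 2 and 3 give $\|e^{\theta_jH}F_{lh}\|_{\mathbb E}\le D_0$ for all $l\le j$. Thus $\|e^{\theta_jH}F^{(j)}\|_{\mathbb E}\le3^jD_0$.

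Apply Markov's inequality with failure probability $2^{-j-2}\delta$ for each $j$. With probability at least $1-\delta/2$,

$$
\|e^{\theta_jH}F^{(j)}\|^2\le4\cdot18^jD^2/\delta\qquad\text{for all }j\le m .
$$

*Step 4: averaging.* On this event, (6) with $K=2(1+r_j)D$ yields

$$
\|H_+^{1/2}F^{(j)}\|^2\le\frac{8(1+r_j)^3D^2}\gamma\Big(3j+\ln\frac2\delta\Big)\le\frac{24(1+r_j)^4D^2\Lambda}\gamma ,
$$

where we used $j\le r_j\Lambda$. Since $\mathbb E_Xr_{|X|}^2=1$, we have $\mathbb E_X(1+r_{|X|})^2\le4$. The triangle inequality in (7) now gives $\|H_+^{1/2}F_T\|\le4D\sqrt{24\Lambda/\gamma}$. ∎

*Proof of Theorem 1.* The events of Lemmas 4 and 5 do not involve the teacher, $t$ or $\lambda$. By Lemma 1(i), (4) and $H\preceq H_+$,

$$
n\big[(1-\gamma)L(W_{t,T})-\hat L(W_{t,T})\big]\le2\langle F_T,H_+F_T\rangle+2\|H_+\|_{\rm op}\,\kappa_t^2\|W_{0,0}\|^2 .
$$

Lemma 4 bounds the second term. For the first, use either Lemma 5, or Lemma 4 together with $\|F_T\|=\hat D$. ∎

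### A.2 Proof of Theorem 2 and Corollary 3

Put $s=\ln(n/\delta)$, $\epsilon=s/n$ and $\bar\kappa=\max_{[0,\epsilon]}g_t$. We first show that

$$
B^2\epsilon\kappa_t^2\le B^2\epsilon\bar\kappa^2+\frac{\bar D^2}n,\qquad
B^2\sup_\mu\mu g_t(\mu)^2\le2B^2\epsilon\kappa_t^2+\frac{\bar D^2}n. \tag{8}
$$

Suppose $t\le Ts$. Since $(\ln g_t)'\le t/\mu-nT$ and $Ts\ge1$, the function $g_t$ is nonincreasing beyond $\epsilon$, and $\mu g_t^2$ is nonincreasing beyond $2\epsilon$. This gives (8).

Suppose instead $B^2\le n\bar D^2$. For $\mu\ge\epsilon$ we have $\epsilon g_t^2\le\mu g_t^2\le\mu e^{-2n\mu}\le e^{-n\mu}/n\le n^{-2}$. This again gives (8).

**Upper bound.** Since $T\ge1$, we have $\hat D^2\le D^2\le2\bar D^2$. Lemma 1 gives

$$
\hat L(W_{t,T})\le2\bar D^2/n+2B^2\sup_\mu\mu g_t(\mu)^2 .
$$

Theorem 1 with $\gamma=1/2$, combined with (8), proves the claimed bound for the test loss, and hence for the gap.

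**Lower bound.** We give three problems with $p=1$. In each, the stated gap occurs with probability greater than $\delta$. Let $q=\ln(1/\delta)/(4n)\le1/40$. Then $(1-q)^n>e^{-2nq}=\sqrt\delta\ge2\delta$.

*(a) The signal.* Let $\varphi=1$ with probability $q$ and $\varphi=0$ otherwise. Let $y=A\varphi$, and take the zero teacher. When all training features vanish, the output is zero and the gap is $qA^2$.

*(b) The noise.* Let $(\varphi,y)=(1,0)$ with probability $q$, and $(\varphi,y)=((nT)^{-1/2},\sqrt M)$ otherwise. Take $W_*=0$ and the zero teacher. When the first point is not sampled, $W_{t,T}=\sqrt{nTM}(1-e^{-1})$. The gap is then

$$
qM\big[nT(1-e^{-1})^2-e^{-2}\big]\ge qnTM/4 .
$$

*(c) The teacher.* We adapt the classical coupon-collector argument so that an empirical eigenvalue lands at the peak of the filter. Let $\mu\in[0,\epsilon]$ attain $\bar\kappa$, and set

$$
m=\lceil2s\rceil,\qquad k=\lfloor n/m\rfloor,\qquad a^2=n\mu/m\le1/2 .
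$$

For $n_0$ large enough, $m\le n/3$.

All labels are zero, and $W_*=0$. An input belongs to each of $k$ disjoint cells with probability $m/n$, and has feature zero if it belongs to none. Within cell $j$, it is *long*, with feature $e_j$, with probability $1/8$. Otherwise it is *short*, with feature $ae_j$.

Let $E_j$ be the event that cell $j$ receives exactly $m$ inputs, all short. The teacher is $Be_j^\top$ for the first $j$ such that $E_j$ occurs, and $Be_1^\top$ if there is none. Both covariance matrices are diagonal, and on $E_j$,

$$
\hat\Sigma_{jj}=\mu,\qquad\Sigma_{jj}-\hat\Sigma_{jj}=\frac{m(1-a^2)}{8n}\ge\frac\epsilon8 .
$$

Since $V_T=0$, the gap is at least $B^2\bar\kappa^2\epsilon/8$ on $\bigcup_jE_j$.

To bound the probability of this union, we use the following estimate for integers $0<m<N$ (Ash, 1965, Lemma 4.7.1):

$$
\frac1{\sqrt{8m(1-m/N)}}\le\mathbb P\big(\mathrm{Bin}(N,m/N)=m\big)\le\frac1{\sqrt{2\pi m(1-m/N)}} .
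$$

It gives $\mathbb P(E_1)\ge(7/8)^m/\sqrt{8m}$. Given $E_1$, the count in cell 2 is $\mathrm{Bin}(n-m,m/(n-m))$. Hence $\mathbb P(E_2\mid E_1)\le(7/8)^m/\sqrt{\pi m}\le2\mathbb P(E_1)$.

Using $k\ge n/(2m)$ and $n=\delta e^s$, we get

$$
\nu:=k\,\mathbb P(E_1)\ge\delta\,\frac{e^s(7/8)^m}{2m\sqrt{8m}}>2\delta .
$$

The last inequality holds for a universal $n_0$, because $s\ge\ln n_0$, $m\le2s+1$ and $(8/7)^2<e$. The second-moment inequality gives

$$
\mathbb P\Big(\bigcup_jE_j\Big)\ge\frac{\nu^2}{\nu+2\nu^2}>\frac{2\delta}{1+4\delta}\ge\delta .
$$

Together, the three problems show that $\Gamma_t\ge\max\{qA^2,\ qnTM/4,\ B^2\bar\kappa^2\epsilon/8\}$. By (8), this is at least $c_1\Psi_t$. The test loss is at least the gap, so Theorem 2 follows. ∎

*Proof of Corollary 3.* For large $n$ we have $B^2\le nA^2$, so Theorem 2 applies to every $t$. Use $\kappa_0=1$ and $\kappa_t\le1/(e\lambda nT)$ for $t\ge1$.

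For an arbitrary learning rule, consider problem (a) with $y=A\varphi$ and with $y=-A\varphi$. The two samples coincide when all features vanish. On that event, for one of the two signs, the prediction at $\varphi=1$ has error at least $A$ with conditional probability at least $1/2$. The test loss is therefore at least $qA^2$ with probability greater than $\delta$. ∎

**Remark 1.** At $t=0$, problem (c) has $\mu=0$. It produces a weight of norm $B$ with zero training loss and test loss at least $B^2\ln(n/\delta)/(8n)$. This is why a bound that holds uniformly over a norm ball cannot give the $1/n$ rate of Corollary 3.

**Remark 2.** The lower bounds persist under the conditions $d>n$ and $\operatorname{rank}\Phi=n$ of Lee et al. Embed the features in dimension $d>n$ and replace $\varphi$ by $(1-\varrho)\varphi+\varrho u$, where $u$ is an independent part of the input, uniform on the unit ball. Keep the residual $\xi$ and the teacher rule unchanged. Then $\Phi$ has rank $n$ almost surely, and by continuity on a compact set the gaps converge uniformly as $\varrho\to0$. When $B>0$, the same argument replaces the zero teachers by small nonzero ones.

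### A.3 Proof of Proposition 4

This proof combines two standard tools. Let $\zeta=\zeta(t)$, and let $\varepsilon_i$ be independent uniform signs.

The first is the Rademacher bound (Mohri et al., 2018, Theorem 3.3). With probability at least $1-\delta/2$, every $W$ with $\|W\|\le\zeta$ has gap at most $2\mathfrak R+M\sqrt{\ln(2/\delta)/(2n)}$, where

$$
\mathfrak R=\frac1n\,\mathbb E\sup_{\|W\|\le\zeta}\sum_i\varepsilon_i\min\{\ell(W,x_i,y_i),M\}.
$$

The second is contraction with an offset (Meir & Zhang, 2003, Lemma 5). If $|f_i(u)-f_i(u')|\le|h_i(u)-h_i(u')|$ for all $i,u,u'$, then for any function $b$,

$$
\mathbb E\sup_u\Big[b(u)+\sum_i\varepsilon_if_i(u)\Big]\le\mathbb E\sup_u\Big[b(u)+\sum_i\varepsilon_ih_i(u)\Big].
$$

The map $z\mapsto\min\{z^2,M\}$ is $2\sqrt M$-Lipschitz. For a standard Gaussian $g\in\mathbb R^p$, we have $\|z\|=\sqrt{\pi/2}\,\mathbb E|g^\top z|$ and $\mathbb E\|W^\top g\|^2=\|W\|^2$. Apply contraction, add and subtract $\beta\|W\|^2$ for some $\beta>0$, and move the supremum inside the Gaussian expectation with $u=W^\top g$. A second contraction then gives

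$$
\begin{aligned}
\frac{n\mathfrak R}{\sqrt{2\pi M}}
&\le\beta\zeta^2+\mathbb E\sup_{u\in\mathbb R^d}\Big[\sum_i\varepsilon_i|u^\top\varphi_i-g^\top y_i|-\beta\|u\|^2\Big]\\
&\le\beta\zeta^2+\frac{\mathbb E\|\sum_i\varepsilon_i\varphi_i\|^2}{4\beta}\le\beta\zeta^2+\frac{nR^2}{4\beta},
\end{aligned}
$$

where the expectation over the signs is taken first. Optimizing over $\beta$ yields $2\mathfrak R\le\zeta\sqrt{8\pi MR^2/n}$. By Lemma 1(i), $\|W_{t,T}\|\le\zeta$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎
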